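## A short proof of the co-emission bound for left-right hidden Markov models

Claude

*Autonomous unpublished manuscript*

### Abstract

Hidden Markov models are a standard description of sequence families, and two models can be compared through the probability that they generate the same sequence. In 1999 Lyngsø, Pedersen and Nielsen showed that this co-emission probability can be computed in $O(m_1m_2)$ arithmetic operations for left-right models with $m_1$ and $m_2$ transitions over a fixed alphabet. We prove their theorem by multiplying the backward equations of the two models, which gives a sparse triangular system. Silent states and self-loops are allowed, yet the proof needs no case analysis, no geometric series, and no removal or filtering of silent transitions. The same system gives the bound $O(m_1n_2+n_1m_2)$, where $n_1$ and $n_2$ are the numbers of states. We also treat the known extensions to models with longer cycles.

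### Introduction

A hidden Markov model $M$ assigns a probability $P_M(s)$ to each finite sequence $s$ over an alphabet $\Sigma$. Such models are widely used in speech recognition (Rabiner 1989) and, in the form of profile hidden Markov models, to describe protein families (Krogh *et al.* 1994). To compare two models, Lyngsø, Pedersen and Nielsen (1999) introduced the *co-emission probability*

$$A(M_1,M_2)=\sum_{s\in\Sigma^*}P_{M_1}(s)P_{M_2}(s).\tag{1}$$

Their main result is that for left-right models this infinite sum can be evaluated in time proportional to the product of the model sizes. There are two obstacles. Silent states let one model advance while the other waits, so a pair of paths is easily counted more than once. Self-loops make an entry of the dynamic programming table depend on itself.

We know of three ways around these obstacles. The original proof splits pairs of paths at their last transitions. It derives one recurrence for each of three combinations of state types, adds rules for the start-states, and sums a geometric series over the number of trailing self-loops.

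The second way is to intersect two weighted automata and sum the path weights of the result (Cortes, Mohri, & Rastogi 2006). Silent transitions then require a filter automaton (Mohri, Pereira, & Riley 1996), together with a proof that the filter keeps exactly one interleaving of each pair of paths (Allauzen & Mohri 2008).

The third way is linear algebra, and it is the closest to ours. Without silent transitions, inner products of weighted automata have a Kronecker product formula, and their Gram matrices satisfy linear fixed-point equations (Balle, Panangaden, & Precup 2015; 2017). Bouchard-Côté (2013), working on phylogenetic models, allows silent transitions. He removes them with one matrix geometric series, takes Kronecker products, and sums a second series, each series under a condition on eigenvalues. Removal can destroy sparsity, so a further argument is needed to obtain an efficient algorithm for triangular models.

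In this paper we observe that the silent transitions need not be dealt with at all. If they are moved to the left-hand side of the backward equations, the equations of the two models can be multiplied as they stand, and the product is already sparse and triangular. The resulting system is algebraically equivalent to that of the third approach, and solving triangular matrix equations by back substitution is classical (Bartels & Stewart 1972). Our contribution is the direct derivation.

We first fix notation and then prove the theorem. The later sections, on which that proof does not depend, give the faster bound, the extensions to other types of models, and the consequences for measures between models.

### Hidden Markov models

A model has $n$ states, among them a silent start-state and a silent end-state. A state $q$ emits $x\in\Sigma\cup\{\varepsilon\}$ with probability $P_q(x)$, where $\varepsilon$ is the empty sequence, and then moves to state $r$ with probability $P_q(r)$. Thus $P_q(\varepsilon)$ is $1$ for a silent state and $0$ for any other. The $m$ pairs $(q,r)$ with $P_q(r)>0$ are the transitions, and they are given as a list for each state. No transition leaves the end-state. We allow $\sum_rP_q(r)<1$ at other states too, and a run that fails to reach the end-state generates no sequence.

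Isolated states and self-loops of probability $1$ lie on no path from start to end and can be ignored. We may therefore assume that $n=O(m)$ and that $P_q(q)<1$ for all $q$.

A model is *left-right* if its only cycles are self-loops. A topological sort then numbers the states, in linear time, so that $r\ge q$ for every transition $(q,r)$. A *profile* model is a left-right model whose states come arranged in a sequence of positions. Each position has at most three states, and each transition stays in its position or leads to the next.

As in the original paper, the alphabet is fixed and an arithmetic operation has unit cost. For a variable alphabet the time bounds gain at most a factor $|\Sigma|$. Space bounds do not count the input.

Let $b_q(s)$ be the probability that a run begun in $q$ reaches the end-state having emitted exactly $s$, the emission of $q$ included. Then $\sum_s b_q(s)\le1$, and $b_q(s)=P_M(s)$ when $q$ is the start-state. Write $b(s)$ for the column vector of these probabilities and $u$ for the unit vector of the end-state. Define $n\times n$ matrices by

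$$T_x(q,r)=P_q(x)P_q(r),\qquad L=I-T_\varepsilon .$$

Conditioning on the first step of a run gives the usual backward equations, $b(\varepsilon)=T_\varepsilon b(\varepsilon)+u$ and $b(\sigma s)=T_\varepsilon b(\sigma s)+T_\sigma b(s)$ for $\sigma\in\Sigma$. We write them as

$$L\,b(\varepsilon)=u,\qquad L\,b(\sigma s)=T_\sigma\, b(s).\tag{2}$$

### Co-emission probability of two models

Let $M_i$ have $n_i$ states and $m_i$ transitions. Unprimed symbols refer to $M_1$ and primed symbols to $M_2$.

**Theorem 1** (Lyngsø, Pedersen, & Nielsen 1999) *The co-emission probability of two left-right models over a fixed alphabet can be computed in time $O(m_1m_2)$. For profile models, time $O(n_1n_2)$ and space $O(n_1)$ suffice.*

*Proof.* Consider the $n_1\times n_2$ table

$$A=\sum_{s\in\Sigma^*}b(s)\,b'(s)^\top .$$

Each entry is a series of non-negative terms with sum at most $1$, and the entry of the two start-states is $A(M_1,M_2)$. Every non-empty sequence is uniquely of the form $\sigma s$, so (2) gives

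$$LAL'^\top=\sum_{s\in\Sigma^*}\bigl(Lb(s)\bigr)\bigl(L'b'(s)\bigr)^\top=uu'^\top+\sum_{\sigma\in\Sigma}T_\sigma A\,T_\sigma'^\top .\tag{3}$$

Let $N(q)$ consist of $q$ and its successors. Entry $(q,q')$ of (3) reads

$$\sum_{r\in N(q)}\ \sum_{r'\in N(q')}c_{qq'}(r,r')\,A(r,r')=u_qu'_{q'},\tag{4}$$

where

$$c_{qq'}(r,r')=L(q,r)L'(q',r')-\sum_{\sigma\in\Sigma}T_\sigma(q,r)T'_\sigma(q',r').$$

The coefficient of $A(q,q')$ in (4) is positive. Indeed, $L(q,q)-\sum_\sigma T_\sigma(q,q)=1-P_q(q)>0$, and likewise for $q'$, so

$$L(q,q)L'(q',q')>\Bigl(\sum_\sigma T_\sigma(q,q)\Bigr)\Bigl(\sum_\sigma T'_\sigma(q',q')\Bigr)\ge\sum_\sigma T_\sigma(q,q)T'_\sigma(q',q').$$

As the models are left-right, every term of (4) has $r\ge q$ and $r'\ge q'$. We can therefore solve (4) for $A(q,q')$, taking the columns $q'=n_2,\dots,1$ in turn and $q=n_1,\dots,1$ within each column. Each term takes constant time, and the total number of terms is

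$$\sum_{q,q'}|N(q)|\,|N(q')|\le(m_1+n_1)(m_2+n_2)=O(m_1m_2).$$

For profile models $m_i=O(n_i)$. Only the columns for the current and the next position of $M_2$ have to be kept, and they hold at most $6n_1$ numbers. $\square$

### Extensions to other types of models

For left-right models with many transitions per state, it pays to solve (3) a whole column at a time, in the manner of Bartels and Stewart (1972). For two dense models with $n$ states this lowers the bound from $O(n^4)$ to $O(n^3)$.

**Proposition 1** *The co-emission probability of two left-right models over a fixed alphabet can be computed in time $O(m_1n_2+n_1m_2)$.*

*Proof.* Let $a_{r'}$ denote column $r'$ of $A$. Fix $q'$, suppose that the later columns are known, and put

$$t=P_{q'}(q'),\qquad v=\sum_{r'>q'}P_{q'}(r')\,a_{r'},\qquad W=P_{q'}(\varepsilon)L+\sum_{\sigma\in\Sigma}P_{q'}(\sigma)T_\sigma .$$

Column $q'$ of $AT_x'^\top$ is $P_{q'}(x)(ta_{q'}+v)$, so column $q'$ of (3) becomes

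$$(L-tW)\,a_{q'}=Wv+u'_{q'}u .$$

The matrix $L-tW$ is triangular, and its diagonal entries are the positive numbers $c_{qq'}(q,q')$. Both it and $W$ have $O(m_1)$ non-zero entries. Forming $v$ takes time $O(n_1)$ for each transition out of $q'$, and forming and solving the system takes time $O(m_1)$. Summing over $q'$ gives the bound. $\square$

Lyngsø, Pedersen and Nielsen also announce, with proofs deferred to a technical report, an exact algorithm for models with disjoint cycles and an iteration for arbitrary models. Exact algorithms for arbitrary models are known as well (Cortes, Mohri, & Rastogi 2006). We include proofs for completeness. Here we do distinguish types of states, and we use a backward version of the original recurrences.

**Proposition 2** *Let $M_1$ and $M_2$ be any two models over a fixed alphabet.*

1. *$A(M_1,M_2)$ can be computed in time $O(n_1^3n_2^3)$.*
2. *There is a $\rho<1$, depending on the models, such that $k$ iterations, each of time $O(m_1m_2)$, approximate $A(M_1,M_2)$ to within $\rho^{\lfloor k/(n_1+n_2)\rfloor}$.*
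3. *If every state lies on at most one simple cycle, self-loops included, then $A(M_1,M_2)$ can be computed in time $O(m_1m_2)$.*

*Proof.* Delete the states that cannot reach their end-state. If a start-state is deleted, the answer is $0$.

We choose one equation for each pair $(q,q')$. If $q$ is silent and not the end-state, (2) gives $b_q(s)=\sum_rP_q(r)b_r(s)$ for all $s$, and we choose

$$A(q,q')=\sum_rP_q(r)A(r,q').$$

Otherwise, if $q'$ is silent and not the end-state, we choose the symmetric equation. For the remaining pairs, row $q$ of $T_\varepsilon$ and row $q'$ of $T'_\varepsilon$ vanish. Equation (3), whose derivation holds for all models, then gives

$$A(q,q')=u_qu'_{q'}+\Bigl(\sum_\sigma P_q(\sigma)P_{q'}(\sigma)\Bigr)\sum_{r,r'}P_q(r)P_{q'}(r')A(r,r').$$

View $A$ and $g=uu'^\top$ as vectors indexed by pairs. The chosen equations say that $A=g+QA$, where $Q$ is non-negative, has row sums at most $1$, and has $O(m_1m_2)$ non-zero entries.

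If a row of $Q$ is non-zero, one of its positive entries leads to a pair with a smaller sum of graph distances to the two end-states. Every pair thus leads to a zero row in fewer than $n_1+n_2$ steps. Hence the largest row sum $\rho$ of $Q^{n_1+n_2}$ is less than $1$, and $Q^k\to0$.

It follows that $I-Q$ is invertible, so Gaussian elimination proves part 1. The iterates $A_0=0$ and $A_{k+1}=g+QA_k$ satisfy $A-A_k=Q^kA$, which proves part 2.

In part 3, a state has at most one successor in its own strongly connected component, since two would give two cycles through it. Process the pairs of components $C\times C'$ by two nested loops in reverse topological order. After known values are substituted, the equation of each $z\in C\times C'$ either gives $A(z)$ or has the form

$$A(z)=\beta_z+Q(z,\varphi(z))\,A(\varphi(z))$$

with $\beta_z$ known and $\varphi(z)\in C\times C'$.

From an unsolved pair, follow $\varphi$ until a pair with known value is met or some pair $z$ repeats. In the latter case, substitution around the cycle gives $A(z)=\beta+\alpha A(z)$. Here $\alpha$ is the product of the entries of $Q$ on the cycle, so $Q^k\to0$ forces $\alpha<1$, and $A(z)$ is determined. In either case, substitute backwards along the walk. Each pair is handled a constant number of times, so the total time is $O(m_1m_2)$. $\square$

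### Measures on hidden Markov models

Suppose now that each model generates a sequence with probability $1$, and write $A_{ij}=A(M_i,M_j)$. The four measures of Lyngsø, Pedersen and Nielsen are

$$S_1=\frac{A_{12}}{\sqrt{A_{11}A_{22}}},\qquad S_2=\frac{2A_{12}}{A_{11}+A_{22}},$$

$$D_{\text{angle}}=\arccos S_1,\qquad D_{\text{diff}}=\sqrt{A_{11}+A_{22}-2A_{12}}.$$

For left-right models, three applications of Proposition 1 give all four in $O((m_1+m_2)(n_1+n_2))$ arithmetic operations, together with two square roots and one inverse cosine.

Their reason for preferring these measures to $A_{12}$ is that a model need not have its largest co-emission probability with itself. With $p=\max_sP_{M_1}(s)$, their argument amounts to the identity

$$p-A_{12}=\sum_sP_{M_2}(s)\bigl(p-P_{M_1}(s)\bigr).$$

All terms on the right are non-negative. Thus $A_{12}\le p$, with equality exactly when $P_{M_2}(s)>0$ implies $P_{M_1}(s)=p$. A model that always emits one fixed most probable sequence of $M_1$ attains the bound. Proposition 1 of the original paper prints the implication as an equivalence, and this example shows that to be too strong when $M_1$ has several most probable sequences.

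### Discussion

Expanding (3) shows what has become of the two obstacles:

$$A=uu'^\top+T_\varepsilon A+AT_\varepsilon'^\top-T_\varepsilon AT_\varepsilon'^\top+\sum_{\sigma\in\Sigma} T_\sigma AT_\sigma'^\top .$$

At a pair of silent states other than the end-states, one may advance the first model, the second, or both. Each choice accounts for all of $A(q,q')$. A case analysis or a filter has to select one of them, whereas (3) counts them with weights $1$, $1$ and $-1$. At a pair of non-silent states, the coefficient $c_{qq'}(q,q')$ is one minus the probability that both states emit the same symbol and take their self-loops. Dividing by it replaces the geometric series of the original proof. Neither observation is needed to prove Theorem 1.

Multiplying (3) by $L^{-1}$ on the left and $(L'^\top)^{-1}$ on the right gives the fixed-point equation for two automata without silent transitions, with matrices $L^{-1}T_\sigma$ and $L'^{-1}T'_\sigma$. These are the matrices in equation 4 of Bouchard-Côté (2013). They can have quadratically many non-zero entries even for profile models. Our proof never forms them, so it has no sparsity to recover.

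The price is the use of subtraction. Unlike the filter construction, our argument does not carry over to arbitrary semirings. Like the original analysis, it counts exact arithmetic operations and makes no claim about rounding errors.
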